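\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cut}{cut}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\train}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\bm{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\eu}{\mathrm{e}}
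\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\bd}[1]{\|#1\|_{\partial\cF}}
\newcommand{\inn}[1]{\|#1\|_{\overline{\partial\cF}}}

\title{A Multiscale Network Lasso with Oracle Accuracy\\ for Semi-Supervised Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a clustered graph signal from $M$ noisy labels, with the error
measured in total variation. Jung and Vesselinova analysed this error for network Lasso in
terms of network flows and the spectral gap of the clusters. We replace the squared error loss
by a multiscale constraint computed from the graph and the training set. The resulting
estimator is a linear program with no regularization parameter. Under their flow condition, and
above a sample size threshold that is sharp up to a factor $\log M$, it nearly matches an
oracle that knows the clusters. The ratio of the two errors is at most logarithmic, and it is
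constant if every cluster holds a fixed share of the labels. The squared error loss cannot
achieve this: on some graphs it is worse by a factor of order $\sqrt M/\log M$ for every choice
of its parameter. We also prove an error bound that needs no spectral gap, and an oracle
inequality that needs no condition on the graph or the training set.
\end{abstract}

\section{INTRODUCTION}

In many learning problems the data points are the nodes of a known similarity graph, and only a
few of them have been labelled. If the underlying signal is constant on well-connected clusters,
then one would like to average the noisy labels within each cluster. The difficulty is that the
clusters are not given.

The network Lasso (nLasso) \cite{HLB} avoids an explicit search for clusters by penalizing the
total variation (TV) of the estimate. Jung, Tran and Mara \cite{JTM} tied its accuracy to
flows between the labelled nodes and the cluster boundaries. For squared error loss and Gaussian
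noise, Jung and Vesselinova \cite{JV} state a tail bound for the TV of the estimation error.
They assume a network compatibility condition (NCC) with constants $L>4$ and $1<K<L-2$, and
their bound deteriorates with the inverse spectral gap of the clusters.

This analysis was extended to exponential families in \cite{JungExp}, with $L>3$ and an error
term that is quadratic in a condition number of the NCC and again involves the spectral gap.
Flow conditions also give exact recovery from noiseless labels \cite{JHM}, and bounds on the
deviation from cluster-wise training in federated learning \cite{STZJ}. For fully observed
signals there are oracle inequalities in mean squared error \cite{HR,OvdG} and pointwise
formulas for the estimate \cite{CG}. In that setting, Fan and Guan \cite{FG} showed that TV
penalization can be rate-suboptimal in mean squared error. We are not aware of a result which
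shows, for general partially labelled graphs and jumps of arbitrary size, that a convex method
attains the TV error of cluster-wise averaging.

{\bf Contribution.} We give such a method. It minimizes TV subject to a multiscale constraint
on the residuals. Our main result, Theorem~\ref{thm:main}, improves on the main theorem of
\cite{JV} as follows.
\begin{itemize}
\item It allows every $L>1$, every $K>0$, and signals that are only approximately clustered.
\item For training sets that satisfy the flow condition of \cite{JV} and exceed an explicit
size, the term involving the spectral gap disappears. What remains is the error of an oracle
that knows the clusters, up to a factor that is at most logarithmic.
\item Under the NCC alone, it gives a bound in which the clusters need only be edge-connected.
\item It contains an oracle inequality that holds for every partition, without an NCC.
\end{itemize}
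Theorem~\ref{thm:lower} gives the corresponding lower bounds. It also shows that the change of
loss is necessary, because the estimator of \cite{JV} can miss the oracle error by a factor of
order $\sqrt M/\log M$, however it is tuned. The bound of \cite{JV} needs a correction, which we
explain in Section~\ref{sec:limits}. Proposition~\ref{prop:sq} supplies a corrected version
under weaker hypotheses.

The method combines several existing ideas. Minimizing a regularizer under constraints on local
residual averages is the principle behind \cite{DK,ALM} and is close to the Dantzig selector
\cite{CT}. Scale-dependent thresholds come from \cite{DS}. Juditsky and Nemirovski \cite{JN}
proposed to design the constraint for the problem at hand and to compare the result with
estimators that know the support. Haar systems on trees were used for graph data in
\cite{GNC,SKS}. Our trees are the random partitions of \cite{CKR,FRT}, in the version with
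terminals \cite{GNR}. We mix them by the method of R\"acke \cite{Raecke}, as was done for vertex
sparsifiers in \cite{EGK}. What we add is a choice of coefficients with controlled variance and
a statistical analysis in which the logarithmic distortion of the trees affects neither the
range $L>1$ nor the leading error term.

{\bf Outline.} Section~\ref{sec:setup} describes the model and Section~\ref{sec:method} the
estimator. Section~\ref{sec:stat} states the upper and lower bounds and then proves them.

{\bf Notation.} Vectors and matrices are set in boldface. We write $\one_A$ for the indicator of
a set $A$, $(t)_+=\max\{t,0\}$, and $g(A)$ for the sum of the entries of a vector $\vg$ whose
indices lie in $A$. Logarithms are natural unless a base is shown. Numerical constants have not
been optimized.

\section{PROBLEM FORMULATION}\label{sec:setup}

The data points form a connected, undirected empirical graph $\graph=(\nodes,\edges,\mathbf W)$
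with positive edge weights $W_e$. As in \cite{JV}, the capacity of an edge is $c_e:=\sqrt{W_e}$.

\subsection{Total Variation and Cuts}

Orient the edges arbitrarily and put $\Delta_e\vx:=x_{e^+}-x_{e^-}$ for
$\vx\in\mathbb R^{\nodes}$. The incidence matrix $\mD$ maps $\vx$ to
$(c_e\Delta_e\vx)_{e\in\edges}$, and its largest entry is $\|\mD\|_\infty=\max_ec_e$. For
$\mathcal S\subseteq\edges$ and $A\subseteq\nodes$ let
\[
\|\vx\|_{\mathcal S}:=\sum_{e\in\mathcal S}c_e|\Delta_e\vx|,\qquad
\tv{\vx}:=\|\vx\|_{\edges},\qquad \cut(A):=\tv{\one_A}.
\]

\subsection{Regression Model}

On a training set $\train\subseteq\nodes$ of size $M\ge2$ we observe
\begin{equation}\label{eq:model}
y_i=\bar x_i+\varepsilon_i,\qquad i\in\train .
\end{equation}
The signal $\bar\vx\in\mathbb R^\nodes$ is unknown, the $\varepsilon_i$ are independent
$\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known. We write $m(A):=|A\cap\train|$ for
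the number of labels in $A$, and $\|\vx\|_\train^2:=M^{-1}\sum_{i\in\train}x_i^2$. Fix a failure
probability $\delta\in(0,1)$. Three logarithmic quantities will occur:
\begin{equation}\label{eq:logs}
\alpha:=200\log(\eu M),\qquad J:=\lfloor\log_2M\rfloor+1,\qquad
\psi(m):=\sqrt{\log\frac{\eu M}{m\delta}}\quad(0<m\le M).
\end{equation}
The function $\psi$ is decreasing and at least $1$.

\subsection{Clustering Hypothesis}

Let $\cF$ be a partition of $\nodes$ into clusters. Its boundary $\partial\cF$ is the set of
edges between different clusters, and $\overline{\partial\cF}$ is the set of all other edges.
The total capacity of the boundary is $\beta:=\sum_{e\in\partial\cF}c_e$. A signal is
\emph{clustered} if it is constant on every cluster. In general, $\inn{\bar\vx}$ measures its
variation within the clusters.

For $A\subseteq\cC\in\cF$, let $\cut_\cC(A)$ be the capacity of the edges between $A$ and
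$\cC\setminus A$. We measure how well the labelled nodes of a cluster are connected by
\[
\phi:=\min_{\cC\in\cF}\ \min_{\substack{A\subseteq\cC\\0<m(A)\le m(\cC)/2}}
\frac{\cut_\cC(A)}{m(A)},\qquad
\omega:=\min_{\cC\in\cF}\ \min_{\substack{A\subseteq\cC\\0<m(A)<m(\cC)}}\cut_\cC(A).
\]
An empty minimum is $+\infty$. The analysis of \cite{JV} uses instead the spectral gap $\rho$,
the smallest second Laplacian eigenvalue of a subgraph induced by a cluster. We have
\begin{equation}\label{eq:cheeger}
\omega\ \ge\ \phi\ \ge\ \rho/(2\|\mD\|_\infty).
\end{equation}
The first inequality follows by passing to the side of the cut with fewer labels. For the
second, the Rayleigh quotient of $\one_A$ gives
$\|\mD\|_\infty\cut_\cC(A)\ge\rho|A||\cC\setminus A|/|\cC|\ge\rho\,m(A)/2$ whenever
$m(A)\le m(\cC)/2$.

Suppose that every cluster contains a label. An oracle that knows $\cF$ can average the labels
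in each cluster. For a clustered signal its expected TV error is at most $\sigma\Omega$, where
\begin{equation}\label{eq:oracle}
\Omega:=\sum_{\cC\in\cF}\frac{\cut(\cC)}{\sqrt{m(\cC)}}.\qquad\text{We also put}\quad
\Omega_\delta:=\sum_{\cC\in\cF}\frac{\cut(\cC)\,\psi(m(\cC))}{\sqrt{m(\cC)}} .
\end{equation}
With $m_{\min}:=\min_\cC m(\cC)$ we have $\Omega\le\Omega_\delta\le\psi(m_{\min})\,\Omega$.

\section{THE MULTISCALE NETWORK LASSO}\label{sec:method}

The estimator studied in \cite{JV} is
\begin{equation}\label{eq:sq}
\hat\vx_\lambda\in\argmin_{\vx\in\mathbb R^\nodes}\ \|\vy-\vx\|_\train^2+\lambda\tv{\vx}.
\end{equation}
The parameter $\lambda$ must be large enough to remove the noise at single nodes. It then
shrinks the jumps between large clusters, possibly by far more than the noise in their averages.
We avoid this conflict by constraining the residual separately at each scale.

The \emph{rank} of a node set $T$ with $m(T)\ge1$ is $\lfloor\log_2m(T)\rfloor$. There are $J$
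possible ranks.

\begin{definition}\label{def:frame}
A \emph{hierarchy} is a family $\cT$ of node sets $T$ with $m(T)\ge1$, each equipped with a
linear functional $a_T(\vz)$ of the labelled values $(z_i)_{i\in\train}$, such that
\begin{enumerate}
\item[(H1)] $\sum_{T\in\cT}a_T(\vz)\one_T$ agrees with $\vz$ on $\train$, for every $\vz$;
\item[(H2)] different sets of the same rank are disjoint;
\item[(H3)] the coefficient vector of $a_T$ has squared Euclidean norm at most $3/m(T)$.
\end{enumerate}
A \emph{frame} is a probability distribution $\pi$ on finitely many hierarchies such that
\begin{equation}\label{eq:stable}
\E_\pi\sum_{T\in\cT}\cut(T)\,|a_T(\vz)|\le\alpha\tv{\vz}\qquad\text{for all }
\vz\in\mathbb R^\nodes .
\end{equation}
\end{definition}

Given a frame, define
\[
Y_\cT(\vv):=\max_{T\in\cT}\frac{\sqrt{m(T)}\,|a_T(\vv)|}{\psi(m(T))},\qquad
\|\vv\|_*:=\E_\pi Y_\cT(\vv).
\]
The \emph{multiscale nLasso} is any solution of
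\begin{equation}\label{eq:ms}
\hat\vx\in\argmin_{\vx\in\mathbb R^\nodes}\ \tv{\vx}\quad\text{subject to}\quad
\|\vy-\vx\|_*\le6\sigma .
\end{equation}
Since $\E_\pi$ is a finite weighted sum, this is a linear program. It is feasible and bounded
below, so it has a solution.

We construct a frame from random hierarchies. Given edge lengths $\ell_e>0$, let $d$ be the
shortest path distance, and proceed in three steps.

\emph{Cells.} Draw a uniformly random order of $\train$ and an independent uniform
$U\in[0,1]$. For $k\in\mathbb Z$ put $r_k:=2^{k+U}$. The level-$k$ centre of a node is the first
labelled node within distance $r_k$ of it, or a dummy symbol if there is none. Two nodes lie in
the same level-$k$ cell if their centres agree at all levels $k'\ge k$. Let $\cL$ be the family
of sets that contain a label and are a cell at some level. Any two members are nested or
disjoint, and $\cL$ contains $\nodes$ and all $\{i\}$ with $i\in\train$. For
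$T\in\cL\setminus\{\nodes\}$, let $k(T)$ be the highest level at which $T$ is a cell, and let
$T^+$ be the cell of level $k(T)+1$ that contains $T$.

\emph{Coefficients.} The members of $\cL$ that lie in $T$ and have the same rank as $T$ form a
chain, because two disjoint ones would together have a larger rank. Let $A(T)$ be the set of
labelled nodes in the smallest of them, and let $\mu_T(\vz)$ be the average of $\vz$ over $A(T)$.
Put $a_\nodes:=\mu_\nodes$ and $a_T:=\mu_T-\mu_{T^+}$. Let $\cT$ consist of $\nodes$ and of all
$T\in\cL$ whose rank is smaller than that of $T^+$.

\emph{Loads.} For each $T\in\cT\setminus\{\nodes\}$, divide the amount $\cut(T)$ evenly among
the pairs in $A(T)\times A(T^+)$ and send each share along a shortest path. Let $t_e\ge0$ be the
total amount that crosses the edge $e$, in either direction.

Algorithm~\ref{alg:ms} repeats this construction and lengthens the heavily loaded edges, with
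the multiplicative updates of \cite{GK}. Lemma~\ref{lem:frame} shows that it always returns a
frame, in expected polynomial time.

\begin{algorithm}[ht]
\caption{Multiscale nLasso}\label{alg:ms}
\smallskip
\textbf{Input:} $\graph$, $\train$, $\{y_i\}_{i\in\train}$, $\sigma$, $\delta$\\
\textbf{Init:} $p_e:=0$ for all $e\in\edges$\\
\textbf{repeat:}\\
1: $\ell_e:=\exp(p_e)/c_e$ for all $e\in\edges$\\
2: draw $\cT$ and its loads $t_e$ until $\sum_et_e\ell_e\le(\alpha/4)\sum_ec_e\ell_e$\\
3: store $\cT$ with the weight $w:=1/\max_e(t_e/c_e)$\\
4: $p_e:=p_e+wt_e/c_e$ for all $e\in\edges$\\
\textbf{until} $\max_ep_e\ge2\log(2|\edges|)$\\
5: normalize the stored weights to a distribution $\pi$\\
\textbf{Output:} a solution $\hat\vx$ of \eqref{eq:ms}
\smallskip
\end{algorithm}

\section{STATISTICAL PROPERTIES OF MULTISCALE NETWORK LASSO}\label{sec:stat}

We first recall the two conditions on the training set used in \cite{JV}. They enter the
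analysis only. Algorithm~\ref{alg:ms} uses neither the partition nor the constants $K$ and $L$.

\subsection{Flows and Compatibility}

\begin{definition}\label{def:resolve}
The set $\train$ \emph{resolves} $\cF$ with constants $K,L>0$ if, for all signs
$(s_e)_{e\in\partial\cF}$, there is a flow $(h_e)_{e\in\edges}$ with the following properties.
It equals $s_eLc_e$ on $\partial\cF$ and satisfies $|h_e|\le c_e$ on the other edges. Its demands
$f_i:=\sum_{e^+=i}h_e-\sum_{e^-=i}h_e$ satisfy $|f_i|\le K/M$ on $\train$ and vanish elsewhere.
\end{definition}

\begin{definition}\label{def:ncc}
The set $\train$ satisfies the \emph{NCC} for $\cF$ with constants $K,L>0$ if
\begin{equation}\label{eq:ncc}
L\bd{\vz}\le K\|\vz\|_\train+\inn{\vz}\qquad\text{for all }\vz\in\mathbb R^\nodes .
\end{equation}
\end{definition}

For a resolving set, choose $s_e$ as the sign of $\Delta_e\vz$. The identity
$\sum_eh_e\Delta_e\vz=\sum_if_iz_i$ then gives
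\begin{equation}\label{eq:ncc1}
L\bd{\vz}\le\frac KM\sum_{i\in\train}|z_i|+\inn{\vz},
\end{equation}
which implies \eqref{eq:ncc} \cite{JTM,JV}. Taking $\vz=\one_\cC$ shows that, under the NCC,
every cluster contains a label.

We need a refinement of these inequalities. It says that the labels in a cluster never have to
absorb more flow than can cross its boundary.

\begin{lemma}\label{lem:weights}
Assume the NCC. For every $\vz$ there is a vector $\vg\in\mathbb R_+^\train$ with
$\|\vg\|_2^2\le K^2/M$ and $g(\cC)\le L\cut(\cC)$ for all $\cC\in\cF$, such that
\[
L\bd{\vz}-\inn{\vz}\le\sum_{i\in\train}g_i|z_i| .
\]
If $\train$ resolves $\cF$, we may also require $g_i\le K/M$ for all $i$.
\end{lemma}

\begin{proof}
Let $G:=\{\vg\ge0:\|\vg\|_2^2\le K^2/M\}$. In the resolving case, use its subset
$G:=[0,K/M]^\train$ instead. By \eqref{eq:ncc} or \eqref{eq:ncc1},
$L\bd{\vv}\le\inn{\vv}+\max_{\vg\in G}\sum_ig_i|v_i|$ for all $\vv$.

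Given thresholds $u_\cC\ge0$, apply this to
$v_i:=\operatorname{sign}(z_i)(|z_i|-u_\cC)_+$ for $i\in\cC$. Soft thresholding is a contraction,
so $\inn{\vv}\le\inn{\vz}$. Moreover $\bd{\vz-\vv}\le\sum_\cC u_\cC\cut(\cC)$. Since $G$ is closed
under setting coordinates to zero,
\[
L\bd{\vz}-\inn{\vz}\le\max_{\vg\in G}\Big\{\sum_{i\in\train}g_i|z_i|
+\sum_{\cC\in\cF}u_\cC\big(L\cut(\cC)-g(\cC)\big)\Big\}.
\]
Take the infimum over the thresholds. As $G$ is compact and convex, the minimax theorem lets us
exchange it with the maximum. The result is the maximum of $\sum_ig_i|z_i|$ over those
$\vg\in G$ with $g(\cC)\le L\cut(\cC)$ for all $\cC$.
\end{proof}

\subsection{Regression with Multiscale nLasso}

For $L>1$ put
\[
\kappa:=\frac K{L-1},\qquad\Lambda:=\frac L{L-1}.
\]
To cover partitions for which no NCC is assumed, we also introduce the benchmark
\begin{equation}\label{eq:R}
R(\cF):=\inf_{\tilde\vx}\ \sup_{\vx\in\mathbb R^\nodes}
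\Big\{\E_{\vx}\bd{\tilde\vx-\vx}-\vartheta\inn{\vx}\Big\},\qquad\vartheta:=\frac1{24\alpha}.
\end{equation}
Here $\E_\vx$ refers to \eqref{eq:model} with signal $\vx$. The infimum runs over all estimators,
including those that know $\cF$. Thus $R(\cF)$ is the best possible error on the boundary edges,
when a fraction $\vartheta$ of the variation within clusters is forgiven.

\begin{theorem}\label{thm:main}
Let $\pi$ be a frame and $\bar\vx\in\mathbb R^\nodes$ any signal. With probability at least
$1-\delta$, the following bounds hold for all solutions $\hat\vx$ of \eqref{eq:ms}, all
partitions $\cF$, and all $K>0$ and $L>1$.
\begin{enumerate}
\item[(a)] If $\train$ resolves $\cF$ with constants $K,L$ and $M\ge4\alpha\kappa/\phi$, then
\[
\tv{\hat\vx-\bar\vx}\le8\Lambda\inn{\bar\vx}+432\,\Lambda\sigma\Omega_\delta .
\]
\item[(b)] If the NCC holds with constants $K,L$, then
\[
\tv{\hat\vx-\bar\vx}\le8\Lambda\inn{\bar\vx}+432\,\Lambda\sigma\Omega_\delta
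+192\,\alpha\psi(1)\frac{\sigma\kappa^2}{M\phi}.
\]
\item[(c)] If the NCC holds with constants $K,L$, then also
\[
\tv{\hat\vx-\bar\vx}\le8\Lambda\inn{\bar\vx}
+48\,J\psi(1)\,\sigma\kappa\sqrt{\frac{|\cF|+8\alpha\Lambda\beta/\omega}{M}} .
\]
\item[(d)] Without any condition,
\[
\tv{\hat\vx-\bar\vx}\le4\inn{\bar\vx}+384\,J\psi(1)\,R(\cF).
\]
\end{enumerate}
\end{theorem}

For comparison, the bound stated in \cite{JV} for clustered signals, $L>4$ and $1<K<L-2$ is
\begin{equation}\label{eq:JV}
\prob\{\tv{\hat\vx_\lambda-\bar\vx}\ge\eta\}\le
2|\cF|\exp\Big(-\frac{|\cC_l|\eta^2}{6300\kappa_0^2\sigma^2}\Big)
+2M\exp\Big(-\frac{M^2\rho^2\eta^2}{900\kappa_0^2\sigma^2\|\mD\|_\infty^2}\Big),
\end{equation}
where $|\cC_l|$ is a cluster size and $\kappa_0:=(K+3)/(L-3)\ge\kappa$. To express our result in
these terms, apply \eqref{eq:ncc} to $\sum_\cC\xi_\cC\psi(m(\cC))m(\cC)^{-1/2}\one_\cC$ with
independent random signs $\xi_\cC$. The boundary variation of this signal has mean at least
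$\Omega_\delta/2$. Hence
\begin{equation}\label{eq:translate}
\Lambda\Omega_\delta\le2\kappa\Big(\frac1M\sum_{\cC\in\cF}\psi(m(\cC))^2\Big)^{1/2}
\le2\kappa\sqrt{\frac{\log(\eu|\cF|/\delta)}{m_{\min}}}.
\end{equation}
The last step uses $M/m_{\min}\ge|\cF|$ and the fact that $q^{-1}\log(\eu q/\delta)$ decreases
for $q\ge1$.

Part (a) therefore gives the accuracy described by the first term of \eqref{eq:JV}, with the
number of labels in place of the cluster size, and has no counterpart of the second term. By
\eqref{eq:cheeger}, its sample size condition holds once $M\ge8\alpha\kappa\|\mD\|_\infty/\rho$.
If $L$ and $\delta$ are fixed and each cluster holds a fixed share of the labels, the error for a
clustered signal is $O(\sigma\Omega)$. No lower bound on the size of the jumps is required.

Part (c) involves neither a spectral gap nor an expansion constant. In an unweighted graph with
connected clusters we always have $\omega\ge1$. For example, consider a fully labelled path with
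$s$ jumps, where $1\le s\le M/4$. The NCC holds with $L=2$ and $K=4\sqrt{sM}$, so (c) gives the
error $O(\sigma s\log^2(M/\delta))$. Here $\rho=O(s^2/M^2)$, and $\kappa^2/(M\phi)$ is at least of
order $M$.

Part (d) shows that any guarantee of the form \eqref{eq:R}, achieved by any method designed for
any one partition, carries over to \eqref{eq:ms}. The price is a logarithmic factor and a larger
coefficient of $\inn{\bar\vx}$. The benchmark is finite if all nodes are labelled. Otherwise it
can be infinite even under an NCC with constant $L$, since $\vartheta$ is of order $1/\log M$.
Thus (d) does not replace (a)--(c).

\subsection{Lower Bounds and the Squared Error Loss}\label{sec:limits}

Let $\graph(n,m,w)$ consist of two cliques $\cC_1,\cC_2$, each with $n$ nodes, $m$ labels and unit
capacities. All $n^2$ pairs across the cliques are joined by edges of capacity $wm/n$. For
$\cF=\{\cC_1,\cC_2\}$, $n\ge2$ and $w\le1$ we have
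\[
M=2m,\qquad\rho=n,\qquad\|\mD\|_\infty=1,\qquad\phi\ge n/2,\qquad\Omega=2wn\sqrt m .
\]
If $Lw\le1$, the training set resolves $\cF$ with $K=2Lwmn$. Indeed, the boundary flow at a node
is at most $Lwm$ in absolute value. Each unlabelled node passes it on in equal parts to the $m$
labelled nodes of its clique, whose demands are then at most $Lwn$.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Take any graph, any training set, and any partition whose clusters all contain a
label. For every estimator, even one that knows $\cF$, there is a clustered signal on which its
TV error is at least $\sigma\Omega/32$ with probability at least $1/16$.
\item[(b)] For each $n\ge2$ there is a graph with $M=3n$ labels and a family of partitions into
two clusters with the following properties. Each partition is resolved with $L=2$ and $K=2nM$,
and has $\phi\ge n/2$, $\beta=n^2$ and $\Omega\le2n^{3/2}$. In particular $M\ge\kappa/(4\phi)$.
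For every estimator there is a signal, clustered for one of these partitions, on which its TV
error is at least $\sigma n^2/16$ with probability at least $1/16$.
\item[(c)] Consider $\graph(n,m,w)$ with $w=1/(16\alpha)$, and $\bar\vx=h\one_{\cC_1}$ with
$h\ge\sigma$. Theorem~\ref{thm:main}(a) applies with $L=2$ and bounds the error of \eqref{eq:ms}
by $864\,\sigma\Omega\sqrt{\log(2\eu/\delta)}$. In contrast, with probability tending to one as
$m\to\infty$, uniformly in $n\ge m$ and $h$, all solutions of \eqref{eq:sq} satisfy
\[
\tv{\hat\vx_\lambda-\bar\vx}\ge\frac{\sqrt m}{256\,\alpha}\,\sigma\Omega
\qquad\text{for all }\lambda>0 .
\]
\end{enumerate}
\end{theorem}

By (a), the oracle error is of order $\sigma\Omega$ on every instance. By (b), the threshold in
Theorem~\ref{thm:main}(a) is sharp up to a factor of order $\log M$: if it is lowered to
$\kappa/(4\phi)$, every estimator can be forced to lose a factor of order $\sqrt M$ against the
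oracle. In that example $\kappa^2/(M\phi)$ and $\kappa\sqrt{(|\cF|+\beta/\omega)/M}$ are both
$O(n^2)$. So the last terms in Theorem~\ref{thm:main}(b) and (c) are sharp up to logarithms in
the worst case. Part (c) holds for all $\lambda$ at once, and therefore covers every data-driven
tuning of \eqref{eq:sq}.

Part (a) also shows that \eqref{eq:JV} cannot hold as stated, whichever $\lambda$ is used. On
$\graph(n,1,1/(4n))$ its hypotheses hold with $L=8$ and $K=4$, and $\Omega=1/2$. For
$\eta=\sigma/64$, the right side of \eqref{eq:JV} tends to zero as $n\to\infty$, while the left side
is at least $1/16$ for some clustered signal. The standard compatibility argument \cite{BvdG},
which \cite{JV} follows, can be made to give the following valid bound.

\begin{proposition}\label{prop:sq}
Let $\bar\vx$ be clustered, and assume $\phi>0$ and the NCC with $K>0$, $L>1$. Put
$s:=\sigma\big(\sqrt{|\cF|}+\sqrt{2\log(1/\delta)}\big)$, $u:=\sigma\sqrt{2\log(2M/\delta)}$ and
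$t:=\max\{s\sqrt M/\kappa,\,4u/\phi\}$. For $\lambda=\frac{2t(L+1)}{M(L-1)}$, with probability at
least $1-2\delta$,
\[
\tv{\hat\vx_\lambda-\bar\vx}\le\frac{5s\kappa}{\sqrt M}+\frac{16u\kappa^2}{M\phi}.
\]
\end{proposition}

The second term is smaller than the last term of Theorem~\ref{thm:main}(b) by a factor of order
$\log M$, but it requires a $\lambda$ that depends on the unknown partition.
Theorem~\ref{thm:lower}(c) shows that, for the squared error loss, this term cannot be dropped
even under the hypotheses of Theorem~\ref{thm:main}(a).

\subsection{Proof of Theorem \ref{thm:main}}

We expand the error in the hierarchies of the frame. Sets with a large cut are paid for by
\eqref{eq:stable}, and the remaining sets are controlled by the constraint in \eqref{eq:ms}.
The auxiliary Lemmas~\ref{lem:noise}--\ref{lem:frame} follow the main argument.

By Lemma~\ref{lem:noise}, the event $\|\ve\|_*\le6\sigma$ has probability at least $1-\delta$.
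The rest of the proof is deterministic and takes place on this event. Put
$\vz:=\hat\vx-\bar\vx$. Both $\hat\vx$ and $\bar\vx$ are feasible for \eqref{eq:ms}, so
\begin{equation}\label{eq:coef}
|a_T(\vz)|\le Y_\cT(\vz)\frac{\psi(m(T))}{\sqrt{m(T)}}\quad(T\in\cT),\qquad
\E_\pi Y_\cT(\vz)\le12\sigma .
\end{equation}
A labelled node lies in at most one set of each rank, and $\sum_{j\ge0}2^{-j/2}\le4$. Thus (H1)
and \eqref{eq:coef}, averaged over $\pi$, give
\begin{equation}\label{eq:sup}
|z_i|\le48\,\sigma\psi(1)\qquad(i\in\train).
\end{equation}
From $\tv{\hat\vx}\le\tv{\bar\vx}$ and the triangle inequality we get
$\inn{\vz}\le\bd{\vz}+2\inn{\bar\vx}$. Equivalently,
\begin{equation}\label{eq:cone}
\bd{\vz}\ge\tfrac12\tv{\vz}-\inn{\bar\vx},\qquad\inn{\vz}\le\tfrac12\tv{\vz}+\inn{\bar\vx}.
\end{equation}

For parts (a)--(c), take $\vg$ from Lemma~\ref{lem:weights}. By \eqref{eq:cone},
\begin{equation}\label{eq:basic}
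\frac{L-1}2\tv{\vz}\le(L+1)\inn{\bar\vx}+\sum_{i\in\train}g_i|z_i| .
\end{equation}
Put $\theta:=(L-1)/(4\alpha)$. For $\vg'\in\mathbb R_+^\train$ define
\[
\Gamma(\vg'):=\max_\cT\sum_{T\in\cT}\frac{\psi(m(T))}{\sqrt{m(T)}}
\big(g'(T)-\theta\cut(T)\big)_+ ,
\]
where the maximum runs over the hierarchies of the frame. By (H1) we have
$\sum_ig'_i|z_i|\le\sum_{T\in\cT}|a_T(\vz)|\,g'(T)$. Insert
$g'(T)\le\theta\cut(T)+(g'(T)-\theta\cut(T))_+$ and average over $\pi$. Then \eqref{eq:stable} and
\eqref{eq:coef} yield
\begin{equation}\label{eq:interp}
\sum_{i\in\train}g'_i|z_i|\le\frac{L-1}4\tv{\vz}+12\sigma\,\Gamma(\vg').
\end{equation}

\emph{Parts (a) and (b).} We may assume $\phi>0$. Let $g'_i:=\min\{g_i,\theta\phi\}$. Say that $T$
\emph{covers} $\cC$ if $m(T\cap\cC)>m(\cC)/2$. If $T$ does not cover $\cC$, then
\[
g'(T\cap\cC)\le\theta\phi\,m(T\cap\cC)\le\theta\cut_\cC(T\cap\cC).
\]
Since $\cut(T)\ge\sum_\cC\cut_\cC(T\cap\cC)$ and $g'(\cC)\le L\cut(\cC)$, it follows that
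\begin{equation}\label{eq:cover}
\big(g'(T)-\theta\cut(T)\big)_+\le L\sum_{\cC:\ T\text{ covers }\cC}\cut(\cC).
\end{equation}
Any two sets of $\cT$ that cover the same cluster $\cC$ intersect. By (H2) they have different
ranks. List them as $T_1,T_2,\dots$ by increasing rank. Then $m(T_1)>m(\cC)/2$, and
$m(T_l)>2^{l-2}m(T_1)$ for $l\ge2$. Also
$\psi(m(T_l))\le\psi(m(\cC)/2)\le\sqrt{1+\log2}\;\psi(m(\cC))$. Therefore
\[
\sum_l\frac{\psi(m(T_l))}{\sqrt{m(T_l)}}
\le\sqrt{2(1+\log2)}\Big(1+\frac1{1-2^{-1/2}}\Big)\frac{\psi(m(\cC))}{\sqrt{m(\cC)}}
\le9\,\frac{\psi(m(\cC))}{\sqrt{m(\cC)}} .
\]
Together with \eqref{eq:cover}, this gives $\Gamma(\vg')\le9L\Omega_\delta$. Combining
\eqref{eq:basic}, \eqref{eq:interp} and \eqref{eq:sup}, we obtain
\[
\frac{L-1}4\tv{\vz}\le2L\inn{\bar\vx}+108\,L\sigma\Omega_\delta
+48\,\sigma\psi(1)\sum_{i\in\train}(g_i-\theta\phi)_+ .
\]
In part (a) we have $g_i\le K/M\le\theta\phi$, so the last sum is zero. In part (b) we use
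$(g_i-\theta\phi)_+\le g_i^2/(4\theta\phi)$, which bounds that sum by
$\alpha K^2/((L-1)M\phi)$. Multiplying by $4/(L-1)$ proves both parts.

\emph{Part (c).} We may assume $\omega>0$. Fix a hierarchy and a rank. The sets $T$ of this rank
with $g(T)>\theta\cut(T)$ are disjoint. At most $|\cF|$ of them contain all labelled nodes of some
cluster. Each of the others splits the labelled nodes of some cluster, so it has
$\cut(T)\ge\omega$ and $g(T)>\theta\omega$. As $g(\nodes)\le L\sum_\cC\cut(\cC)=2L\beta$, the
total number of these sets is at most
\[
\nu:=|\cF|+\frac{2L\beta}{\theta\omega}=|\cF|+\frac{8\alpha\Lambda\beta}\omega .
\]
Two applications of the Cauchy--Schwarz inequality bound the sum of $g(T)/\sqrt{m(T)}$ over them
by $\sqrt\nu\,\|\vg\|_2$. Summing over the ranks gives $\Gamma(\vg)\le J\psi(1)K\sqrt{\nu/M}$.
The claim follows from \eqref{eq:basic} and \eqref{eq:interp} with $\vg'=\vg$.

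\emph{Part (d).} We may assume that $R:=R(\cF)$ is finite. Taking $\vx=\mathbf0$ in \eqref{eq:R}
shows that $R\ge0$. If $\vv$ vanishes on $\train$, the signals $\pm t\vv$ produce the same data.
Hence $R\ge t(\bd{\vv}-\vartheta\inn{\vv})$ for all $t>0$, and so
\begin{equation}\label{eq:null}
\bd{\vv}\le\vartheta\tv{\vv}\qquad\text{whenever $\vv$ vanishes on }\train .
\end{equation}
Next, apply Lemma~\ref{lem:assouad} with $\vx^0=\mathbf0$ and $\mathcal S=\partial\cF$ to disjoint
sets $A_l$ with $m(A_l)\ge1$. Its signals satisfy
$\inn{\vx^\xi}\le\frac\sigma2\sum_l\cut(A_l)/\sqrt{m(A_l)}$. Using only the sets that contribute
a positive term, we find
\begin{equation}\label{eq:pack}
\sum_l\frac{\big(\bd{\one_{A_l}}-4\vartheta\cut(A_l)\big)_+}{\sqrt{m(A_l)}}\le\frac{8R}\sigma .
\end{equation}
By (H1), \eqref{eq:null} applies to $\vv:=\vz-\sum_{T\in\cT}a_T(\vz)\one_T$. Thus
\begin{align*}
\bd{\vz}&\le\vartheta\tv{\vz}+\sum_{T\in\cT}|a_T(\vz)|\big(\vartheta\cut(T)+\bd{\one_T}\big)\\
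&\le\vartheta\tv{\vz}+5\vartheta\sum_{T\in\cT}|a_T(\vz)|\cut(T)
+Y_\cT(\vz)\,\psi(1)J\,\frac{8R}\sigma ,
\end{align*}
where we used \eqref{eq:coef}, and \eqref{eq:pack} once for each rank. Average over $\pi$. Since
$\vartheta(1+5\alpha)\le1/4$, we get $\bd{\vz}\le\frac14\tv{\vz}+96J\psi(1)R$. Now
\eqref{eq:cone} gives (d). \qed

\begin{lemma}\label{lem:noise}
For every frame, $\prob\{\|\ve\|_*>6\sigma\}\le\delta$.
\end{lemma}

\begin{proof}
Fix $\cT$. Write $Z_\cT:=Y_\cT(\ve)/(\sqrt3\sigma)$ and $\psi_T:=\psi(m(T))$. By (H3) and a union
bound, $\prob\{Z_\cT>t\}\le2\sum_T\exp(-t^2\psi_T^2/2)$. Hence
\[
\E(Z_\cT-2)_+\le\sum_{T\in\cT}\int_2^\infty t\,\eu^{-t^2\psi_T^2/2}\,dt
\le\sum_{T\in\cT}\eu^{-2\psi_T^2}=\frac{\delta^2}{\eu^2}\sum_{T\in\cT}\frac{m(T)^2}{M^2}.
\]
By (H2), the sets of rank $j$ contribute at most $2^{j+1}/M$ to the last sum. That sum is
therefore at most $4$, and $\E(Z_\cT-2)_+\le\delta$. If $\|\ve\|_*>6\sigma$, then
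$\E_\pi(Z_\cT-2)_+>1$. Markov's inequality completes the proof.
\end{proof}

The next lemma is Assouad's method (see \cite{Tsybakov}), applied to one edge at a time.

\begin{lemma}\label{lem:assouad}
Let $A_1,A_2,\dots$ be disjoint node sets with $m(A_l)\ge1$, let $\mathcal S\subseteq\edges$, and
let $\vx^0$ be a signal. With independent uniform signs $\xi_l$, put
\[
\vx^\xi:=\vx^0+\sum_l\frac{\sigma\xi_l}{2\sqrt{m(A_l)}}\one_{A_l},\qquad
Q:=\sum_l\frac{\|\one_{A_l}\|_{\mathcal S}}{\sqrt{m(A_l)}} .
\]
If the data follow \eqref{eq:model} with signal $\vx^\xi$, then every estimator $\tilde\vx$
satisfies
\[
\E\|\tilde\vx-\vx^\xi\|_{\mathcal S}\ge\sigma Q/8,\qquad
\prob\{\|\tilde\vx-\vx^\xi\|_{\mathcal S}\ge\sigma Q/32\}\ge1/16 .
\]
\end{lemma}

\begin{proof}
Flipping $\xi_l$ moves the mean of the data by the Euclidean distance $\sigma$. The two densities
$p,p'$ then have overlap $\int\min\{p,p'\}\ge1-1/\sqrt{2\pi}\ge1/2$. If $e$ has exactly one
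endpoint in $A_l$, the flip changes $\Delta_e\vx^\xi$ by $\sigma/\sqrt{m(A_l)}$. Hence
$\E|\Delta_e(\tilde\vx-\vx^\xi)|\ge\sigma/(4\sqrt{m(A_l)})$. Each edge leaves at most two of the
sets, so summing over $\mathcal S$ proves the first claim.

For the second claim, replace $\tilde\vx$ by a nearest signal of the family in
$\|\cdot\|_{\mathcal S}$. This at most doubles the error. The new error is at most $\sigma Q$, and
its mean is at least $\sigma Q/8$. So it is at least $\sigma Q/16$ with probability at least
$1/16$.
\end{proof}

It remains to show that frames exist and can be computed. The estimate of the separation
probability below is that of \cite{CKR,FRT,GNR}.

\begin{lemma}\label{lem:frame}
Algorithm~\ref{alg:ms} produces a frame with at most $2|\edges|\log(2|\edges|)+1$ hierarchies, each
with at most $2M$ sets. The expected number of arithmetic operations for this is polynomial in
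$|\nodes|$.
\end{lemma}

\begin{proof}
\emph{Every draw is a hierarchy.} For $i\in\train$, the functionals $a_T$ telescope along the chain
$\{i\}\subset\{i\}^+\subset\dots\subset\nodes$, with sum $\mu_{\{i\}}(\vz)=z_i$. If $T$ and $T^+$
have the same rank, then $A(T)=A(T^+)$ and $a_T=0$. This proves (H1). If $T\subsetneq T'$ are in
$\cT$, then $T^+\subseteq T'$, so $T'$ has a larger rank than $T$. This proves (H2), and also
$|\cT|\le\sum_jM2^{-j}\le2M$. Finally, $|A(T)|>m(T)/2$, and $|A(T^+)|>m(T)$ for
$T\in\cT\setminus\{\nodes\}$. The two averaging vectors have a nonnegative inner product. So the
squared norm of $a_T$ is at most $2/m(T)+1/m(T)$, which is (H3).

\emph{The loads control the coefficients.} Write $a_T(\vz)$ as an average of differences
$z_i-z_{i'}$ and expand each difference along its path. Since $\cut(\nodes)=0$,
\begin{equation}\label{eq:load}
\sum_{T\in\cT}\cut(T)|a_T(\vz)|\le\sum_{e\in\edges}t_e|\Delta_e\vz| .
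\end{equation}
In particular, the loads are not all zero. Otherwise $a_T=0$ for all $T\ne\nodes$, and (H1) would
force every signal to be constant on $\train$. Thus step 3 is well defined.

\emph{A draw is accepted with probability at least $1/2$.} A level-$k$ cell that contains a label
lies within distance $r_k$ of its centre. So the paths used for $T$, whose endpoints lie in $T^+$,
have length at most $4r_{k(T)}$. An edge leaves at most two cells of each level. It leaves none
above the highest level at which the centres of its endpoints differ. Summing a geometric series
gives
\begin{equation}\label{eq:length}
\sum_et_e\ell_e\le4\sum_{T\in\cT\setminus\{\nodes\}}r_{k(T)}\cut(T)\le16\sum_ec_eX_e ,
\end{equation}
where $X_e$ is the sum of $r_k$ over the levels at which the endpoints of $e$ have different
centres.

Fix $e$ and number the labelled nodes by increasing distance from the nearer endpoint of $e$. Let
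$d_j\le d_j'$ be the distances of the $j$th node from the two endpoints, so that
$d_j'-d_j\le\ell_e$. Suppose the centres differ at level $k$. Consider the first node in the random
order that is within $r_k$ of some endpoint, and say it is the $j$th. Then $d_j\le r_k<d_j'$, and
it precedes the nodes $1,\dots,j-1$ in the random order. The latter event has probability $1/j$
and is independent of $U$. Moreover,
\[
\E\sum_{k\in\mathbb Z}r_k\,1\{d_j\le r_k<d_j'\}=\int_{\mathbb R}2^s\,1\{d_j\le2^s<d_j'\}\,ds
=\frac{d_j'-d_j}{\log2}.
\]
Hence $\E X_e\le\ell_e\log(\eu M)/\log2$. By \eqref{eq:length},
$\E\sum_et_e\ell_e\le(\alpha/8)\sum_ec_e\ell_e$, and Markov's inequality gives the claim. A draw
takes polynomial time, because centres change at no more than $M|\nodes|$ levels.

\emph{The mixture satisfies \eqref{eq:stable}.} Each round raises every $p_e$ by at most $1$ and
some $p_e$ by exactly $1$. This bounds the number of rounds. Let
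$\Phi:=\sum_e\exp(p_e)=\sum_ec_e\ell_e$. Since $\exp(x)\le1+2x$ on $[0,1]$, a round with weight $w$
raises $\Phi$ by at most $2w\sum_et_e\ell_e\le\alpha w\Phi/2$. If $S$ is the sum of all stored
weights, then at termination
\[
\max_ep_e\le\log\Phi\le\log|\edges|+\alpha S/2\le\tfrac12\max_ep_e+\alpha S/2 .
\]
Thus $\E_\pi t_e=c_ep_e/S\le\alpha c_e$ for every edge. Averaging \eqref{eq:load} over $\pi$ gives
\eqref{eq:stable}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} Apply Lemma~\ref{lem:assouad} with $\vx^0=\mathbf0$, $\mathcal S=\edges$, and the
clusters as the sets $A_l$. Then $Q=\Omega$.

\emph{Part (b).} Take two disjoint cliques with $n$ nodes each. Add a set $P$ of $n$ further nodes,
each joined to all $2n$ clique nodes. All weights are one and all nodes are labelled. Each way of
assigning the nodes of $P$ to the two cliques defines a partition with $\beta=n^2$ and
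$\Omega\le2n^{3/2}$. Every node meets at most $n$ boundary edges. So the flow that vanishes inside
the clusters satisfies Definition~\ref{def:resolve} with $L=2$ and $K/M=2n$. A cluster is the join
of an $n$-clique with $n'\ge0$ independent nodes, and its nonzero Laplacian eigenvalues lie in
$\{n,n+n'\}$. Thus $\phi\ge n/2$ by \eqref{eq:cheeger}.

Let $\vx^0$ equal $\sigma$ on the first clique, $0$ on the second, and $\sigma/2$ on $P$. Apply
Lemma~\ref{lem:assouad} to the singletons of $P$ with $\mathcal S=\edges$. Every $\vx^\xi$ is
clustered for one of the partitions, and $Q=2n^2$.

\emph{Part (c).} For $L=2$ we have $\kappa=4wmn$. Hence $4\alpha\kappa/\phi\le32\alpha wm=M$, and
Theorem~\ref{thm:main}(a) gives the stated upper bound.

For the lower bound, let $\bar\varepsilon_l$ be the mean of the noise over $\cC_l\cap\train$.
Consider the event on which $|\bar\varepsilon_1-\bar\varepsilon_2|\le\sigma w/8$, at least $m/8$
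labels in $\cC_1$ have $\varepsilon_i\ge\sigma$, and at least $m/8$ have $\varepsilon_i\le-\sigma$.
Its probability tends to one, because $w\sqrt m\to\infty$ and $\prob\{\varepsilon_i\ge\sigma\}>1/8$.
On this event we show that $\vz:=\hat\vx_\lambda-\bar\vx$ satisfies
\begin{equation}\label{eq:goal}
\tv{\vz}\ge\sigma w^2mn/8=\sigma\Omega\sqrt m/(256\alpha).
\end{equation}
Put $\tau:=\lambda M/2$. The optimality conditions for \eqref{eq:sq} provide numbers
$s_{ij}=-s_{ji}\in[-1,1]$, equal to the sign of $\hat x_{\lambda,i}-\hat x_{\lambda,j}$ whenever this
difference is nonzero, such that
\begin{equation}\label{eq:kkt}
\tau\sum_{j\ne i}c_{ij}s_{ij}=\begin{cases}\varepsilon_i-z_i,&i\in\train,\\0,&i\notin\train.\end{cases}
\end{equation}

Suppose first that $\tau\le\sigma/(4n)$. The capacities at a node sum to at most $2n$, so
$|z_i-\varepsilon_i|\le\sigma/2$ on $\train$. For $|t|<\sigma/2$, the set $\{i\in\cC_1:z_i>t\}$ and its
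complement in $\cC_1$ then both have at least $m/8$ nodes. At least $mn/16$ edges join them.
Integrating over $t$ gives $\tv{\vz}\ge\sigma mn/16$, which implies \eqref{eq:goal}.

Now suppose that $\tau>\sigma/(4n)$. If $\hat x_{\lambda,i}\le\hat x_{\lambda,j}$ for at least a
quarter of the pairs $(i,j)\in\cC_1\times\cC_2$, then $\tv{\vz}\ge hwmn/4$ and \eqref{eq:goal} holds.
Otherwise $B:=\sum_{i\in\cC_1,j\in\cC_2}c_{ij}s_{ij}\ge wmn/2$. Let $\bar z_l$ be the mean of $\vz$
over $\cC_l\cap\train$. Summing \eqref{eq:kkt} over each clique gives
\[
\bar z_2-\bar z_1=2\tau B/m+\bar\varepsilon_2-\bar\varepsilon_1\ge\sigma w/4-\sigma w/8=\sigma w/8 .
\]
Let $\zeta_l$ be the mean of $\vz$ over all of $\cC_l$. Then $wmn|\zeta_1-\zeta_2|\le\bd{\vz}$.
Moreover, $mn(\bar z_l-\zeta_l)$ is the sum of $z_i-z_j$ over $i\in\cC_l\cap\train$ and
$j\in\cC_l\setminus\train$, so $mn\sum_l|\bar z_l-\zeta_l|\le\inn{\vz}$. As $w\le1$, we conclude that
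$\tv{\vz}\ge wmn|\bar z_1-\bar z_2|$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:sq}}

Let $\vz:=\hat\vx_\lambda-\bar\vx$ and $\tau:=\lambda M/2=t(L+1)/(L-1)$. Inner products and Euclidean
norms are taken over $\train$. Let $\Pi$ be the projection that averages over the labelled nodes of
each cluster. With probability at least $1-2\delta$ we have $\|\Pi\ve\|_2\le s$ and
$\max_i|\varepsilon_i|\le u$.

Let $q_\cC$ be a median of $\vz$ over $\cC\cap\train$. Integrating the definition of $\phi$ over the
level sets above and below $q_\cC$ gives
$\sum_\cC\sum_{i\in\cC\cap\train}|z_i-q_\cC|\le\inn{\vz}/\phi$. The vector $\ve-\Pi\ve$ sums to zero on
each cluster, and its entries are at most $2u$ in absolute value. Hence
\[
\langle\ve,\vz\rangle\le s\|\vz\|_2+(2u/\phi)\tv{\vz}\le s\|\vz\|_2+(t/2)\tv{\vz}.
\]
The first-order optimality condition for \eqref{eq:sq} gives
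$\|\vz\|_2^2\le\langle\ve,\vz\rangle+\tau(2\bd{\vz}-\tv{\vz})$. The NCC gives
$(L+1)\bd{\vz}\le\tv{\vz}+K\|\vz\|_2/\sqrt M$. Together,
\[
\frac t2\tv{\vz}\le\Big(s+\frac{2t\kappa}{\sqrt M}\Big)\|\vz\|_2-\|\vz\|_2^2
\le\frac{s^2}2+\frac{2t^2\kappa^2}M .
\]
Thus $\tv{\vz}\le s^2/t+4t\kappa^2/M$, and the choice of $t$ gives the claim. \qed

\section{CONCLUSION}

With a multiscale data constraint, TV minimization learns a clustered signal from few labels
almost as accurately as an oracle that knows the clusters. It suffices that the training set
resolves the partition with some $L>1$ and that $M$ exceeds a constant multiple of
$(\kappa/\phi)\log M$. Under the same conditions the squared error loss can be polynomially worse.
For poorly connected clusters, the same linear program obeys a bound in terms of edge connectivity.

We have not determined whether the factor $\log M$ in the sample size threshold is necessary, or
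whether Theorem~\ref{thm:main}(d) holds with a constant $\vartheta$. Both logarithms come from the
frame. It would also be useful to construct the frame by local computations on the graph.

\begin{thebibliography}{99}\small
\bibitem{BvdG} P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data}.
Springer, 2011.
\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the
0-extension problem. \emph{SIAM J. Comput.}, 2004.
\bibitem{CT} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much
larger than $n$. \emph{Ann. Statist.}, 2007.
\bibitem{CG} S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation
denoising on graphs. arXiv:2611.25287, 2026.
\bibitem{DK} P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution.
\emph{Ann. Statist.}, 2001.
\bibitem{ALM} M. del \'Alamo, H. Li and A. Munk. Frame-constrained total variation regularization
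for white noise regression. \emph{Ann. Statist.}, 2021.
\bibitem{DS} L. D\"umbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses.
\emph{Ann. Statist.}, 2001.
\bibitem{EGK} M. Englert, A. Gupta, R. Krauthgamer, H. R\"acke, I. Talgam-Cohen and K. Talwar.
Vertex sparsifiers: new results from old techniques. \emph{SIAM J. Comput.}, 2014.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary
metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{FG} Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant
signals on graphs. \emph{Ann. Statist.}, 2018.
\bibitem{GK} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and
other fractional packing problems. \emph{SIAM J. Comput.}, 2007.
\bibitem{GNC} M. Gavish, B. Nadler and R. Coifman. Multiscale wavelets on trees, graphs and high
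dimensional data: theory and applications to semi supervised learning. \emph{ICML}, 2010.
\bibitem{GNR} A. Gupta, V. Nagarajan and R. Ravi. An improved approximation algorithm for
requirement cut. \emph{Oper. Res. Lett.}, 2010.
\bibitem{HLB} D. Hallac, J. Leskovec and S. Boyd. Network Lasso: clustering and optimization in
large graphs. \emph{KDD}, 2015.
\bibitem{HR} J.-C. H\"utter and P. Rigollet. Optimal rates for total variation denoising.
\emph{COLT}, 2016.
\bibitem{JN} A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery.
\emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{JungExp} A. Jung. Learning networked exponential families with network Lasso.
arXiv:1905.09056, 2019.
\bibitem{JHM} A. Jung, A. O. Hero, A. Mara, S. Jahromi, A. Heimowitz and Y. C. Eldar.
Semi-supervised learning in network-structured data via total variation minimization.
arXiv:1901.09838, 2019.
\bibitem{JTM} A. Jung, N. Tran and A. Mara. When is network Lasso accurate?
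\emph{Front. Appl. Math. Stat.}, 2018.
\bibitem{JV} A. Jung and N. Vesselinova. Analysis of network Lasso for semi-supervised regression.
\emph{AISTATS}, PMLR 89:380--387, 2019. We quote from the arXiv version.
\bibitem{OvdG} F. Ortelli and S. van de Geer. On the total variation regularized estimator over a
class of tree graphs. \emph{Electron. J. Stat.}, 2018.
\bibitem{Raecke} H. R\"acke. Optimal hierarchical decompositions for congestion minimization in
networks. \emph{STOC}, 2008.
\bibitem{STZJ} Y. SarcheshmehPour, Y. Tian, L. Zhang and A. Jung. Clustered federated learning via
generalized total variation minimization. arXiv:2105.12769, 2021.
\bibitem{SKS} J. Sharpnack, A. Krishnamurthy and A. Singh. Detecting activations over graphs using
spanning tree wavelet bases. \emph{AISTATS}, 2013.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
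\end{thebibliography}

\end{document}
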